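# Solving Markov Games and Robust MDPs with Few Bellman Backups in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual Conditioned Policy Iteration (RCPI) solves a Markov game or robust MDP with $S$ states and horizon $H=1/(1-\gamma)$ using $O(H)$ Bellman backups per bit of accuracy. Recent polynomial-time methods replace $H$ by a large power of $S$, such as $S^{38.5}$. We first show that $\Omega(\min\{S,H\})$ backups are unavoidable for deterministic methods that see only backed-up values. We then introduce Quantile Belief Search (QBS). For every fixed $\nu>0$, QBS is deterministic, uses $O(\min\{H,S^2H^\nu\})$ backups per bit, and does other work polynomial in $S$ and $\log H$. Thus, whenever the horizon is polynomial in $S$, nearly quadratically many backups suffice in polynomial time.

## 1 Introduction

Markov games (MGs) and robust MDPs (RMDPs) describe sequential decisions against an adversary (Shapley 1953; Wiesemann, Kuhn, and Rustem 2013). Their solvers are built on the Bellman backup, which solves a saddle-point problem in every state. Backups dominate the running time when action sets are large or ambiguity sets are complicated.

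Badger, Huang, and Petrik (2025) prove that RCPI finds an $\epsilon$-saddle point within $O(HL)$ iterations, each with at least one backup. Here $r_{\max}$ bounds the rewards and
$$H:=\frac1{1-\gamma},\qquad L:=\left\lceil\log_2\left(2+4H^2r_{\max}/\epsilon\right)\right\rceil .$$
The factor $H$ can be removed, but at a high price. One known approach uses $O(SL)$ backups and exponential time. Another takes polynomial time and $O(S^{38.5}L)$ backups, which improves on RCPI only when $H>S^{38.5}$.

This paper has two results. The first is a short lower bound showing that the factor $H$ is necessary when $H\le S$. The second, our main result, replaces $H$ in the RCPI bound by $\min\{H,S^2H^\nu\}$ in polynomial time, for any fixed $\nu>0$. For example, at $H=S^{10}$ the number of backups per bit falls from $S^{10}$ to $S^{2+10\nu}$.

The improvement concerns the number of backups. The remaining work does not depend on the action or ambiguity sets, but it is a polynomial of very large degree. The total operation count therefore improves only when backups are expensive enough to dominate this polynomial. We make no claim of practical speed and report no experiments.

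Section 2 reviews earlier bounds and Section 3 fixes the model. Section 4 gives the lower bound, and Section 5 presents QBS. All proofs are in the appendix.

## 2 Prior Work: Counting Bellman Backups

Value iteration needs $O(HL)$ backups. The method of Pollatschek and Avi-Itzhak (1969) is often faster but can cycle (van der Wal 1978). RCPI safeguards it and recovers the worst-case rate of value iteration. The bound of Hansen, Miltersen, and Zwick (2013) for turn-based games is independent of the accuracy but retains the factor $H$.

A second line of work treats the Bellman operator as a general $L_\infty$ contraction. Chen, Li, and Yannakakis (2024, 2026) obtain $O(SL)$ evaluations in time $(SL)^{O(S)}$. Feodorov and Haslebacher (2026) obtain subexponential time, and Soleymani and Farina (2026) obtain quasi-polynomial time.

Polynomial time follows from the recursive price search of OpenAI (2026), which uses $O(S^{60}L)$ evaluations. Fearnley (2026) and Lu, Xiao, and Fang (2026) give expositions. Comin (2026) lowers the exponent below $38.5$, the smallest explicit query exponent in polynomial time that we know. Comin also derives a total time of $O(n^{41})$ for $n$-vertex parity games from a search of Hajiaghayi and Mittal, which we know only through his account.

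| Method | Backups | Other work |
|---|---|---|
| RCPI | $O(HL)$ | a policy evaluation per iteration |
| Chen, Li, and Yannakakis | $O(SL)$ | $(SL)^{O(S)}$ |
| Price search (Comin) | $O(S^{38.5}L)$ | $\mathrm{poly}(S,L)$ |
| **QBS** | $O(\min\{H,S^2H^\nu\}L)$ | $\mathrm{poly}(S,L)$ |

QBS takes several ideas from OpenAI's search: half-integral proposals that minimize a weighted convex loss, a nested call that repairs each proposal, the feedback rule, and medians analyzed by boosting. Our potential is of the exponential kind used by Freund and Schapire (1997). Our loss is a truncated conditional value-at-risk (Rockafellar and Uryasev 2000). Splitting a predictor on an unobserved event is a device from online learning (Cesa-Bianchi et al. 1996).

What is new is how information moves through the recursion. Price search passes the gains of tuples of guesses from child to parent, and pays for this transfer with a large branching factor. In QBS a child returns only a point. Everything the parent has learned is passed down, so each successive child needs a smaller budget.

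## 3 Preliminaries: MGs and Robust MDPs

### 3.1 Notation

The states are $\mathcal S=\{1,\dots,S\}$. We write $\|\cdot\|$ for the $L_\infty$ norm and $|q|$ for the total mass of a nonnegative vector $q$. Vector inequalities are componentwise, and $\operatorname{sgn}0=1$. A *half-integer* is any element of $\frac12\mathbb Z$. The median of $m$ numbers is the $\lceil m/2\rceil$-th smallest.

### 3.2 Markov Games

Randomized stationary policies $\pi$ of the maximizer and $\sigma$ of the minimizer determine a reward vector $r^{\pi,\sigma}$ and a stochastic matrix $P^{\pi,\sigma}$. Their value $v^{\pi,\sigma}$ is the fixed point of
$$\mathfrak T^{\pi,\sigma}v=r^{\pi,\sigma}+\gamma P^{\pi,\sigma}v .$$
A pair $(\hat\pi,\hat\sigma)$ is an *$\epsilon$-saddle point* if, for all $\pi$ and $\sigma$,
$$v^{\pi,\hat\sigma}-\epsilon\mathbf 1\le v^{\hat\pi,\hat\sigma}\le v^{\hat\pi,\sigma}+\epsilon\mathbf 1 .$$

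The operator $\mathfrak T^\star v=\max_\pi\min_\sigma\mathfrak T^{\pi,\sigma}v$ is a $\gamma$-contraction. Its fixed point satisfies $\|v^\star\|\le Hr_{\max}$. Some pair $(\pi^\star,\sigma^\star)$ satisfies (Shapley 1953)
$$\mathfrak T^{\pi,\sigma^\star}v^\star\le v^\star\le\mathfrak T^{\pi^\star,\sigma}v^\star\qquad\text{for all }\pi,\sigma.\tag{1}$$

As in RCPI, backups are approximate. A *backup* at $v$ costs $T$ operations. It returns a vector $\mathfrak T^\delta v$ within $\delta$ of $\mathfrak T^\star v$ and a *$\delta$-greedy* pair $(\hat\pi,\hat\sigma)$, meaning that
$$\mathfrak T^{\pi,\hat\sigma}v-\delta\mathbf 1\le\mathfrak T^{\hat\pi,\hat\sigma}v\le\mathfrak T^{\hat\pi,\sigma}v+\delta\mathbf 1\qquad\text{for all }\pi,\sigma .$$
The following standard estimate turns values into policies.

**Proposition 3.1.** *A $\delta$-greedy pair at $v$ is an $\epsilon$-saddle point for $\epsilon=4H(\delta+\gamma\|v-v^\star\|)$.*

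### 3.3 Robust MDPs

In an s-rectangular RMDP, $\sigma$ denotes nature's choice of transition probabilities from each state's ambiguity set. If these sets are nonempty, compact, and convex, all the facts above remain true (Wiesemann, Kuhn, and Rustem 2013). Our upper bounds use nothing else, so they apply to both models.

## 4 Short Horizons Admit No Speedup

Value iteration reduces the error by a factor $\gamma^n$ in $n$ backups. A resisting oracle in the style of Nemirovski and Yudin (1983) shows that this is optimal for $n<S/2$.

**Theorem 4.1.** *Suppose that a deterministic algorithm observes only the vectors $\mathfrak T^\star v$ at $n<S/2$ points of its choice and then outputs $\hat v$. There is an MG with $S$ states, $r_{\max}\le2$, and $\|v^\star\|\le1$ on which $\|\hat v-v^\star\|\ge\gamma^n$.*

Since $\gamma^n\ge1-n/H$, such an algorithm needs at least $\min\{S,H\}/2$ backups to bring the error below $1/2$. Any gain in the horizon must therefore be paid for with a power of $S$.

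## 5 QBS: Quantile Belief Search

QBS halves the distance to $v^\star$ in each phase by solving the following problem.

**Sign search.** Integers $1\le t_0\le R$ are given, and $a\in\{-R,\dots,R\}^S$ is hidden. A query $x\in\mathbb R^S$ returns $o(x)\in\{-1,1\}^S$ such that
$$|a_s-x_s|=\|a-x\|\ge t_0\quad\Longrightarrow\quad o_s(x)=\operatorname{sgn}(a_s-x_s).\tag{2}$$
All other signs are arbitrary. The task is to find $x$ with $\|x-a\|\le t_0$.

> **Algorithm 1: QBS**
>
> **Input:** tolerance $\epsilon$, backup tolerance $\delta\le\epsilon/(8H^2)$
>
> 1. Set $v\gets0$ and $K\gets\lceil H\rceil$.
> 2. For $j=L-1,\dots,0$:
>    - Set $\Delta\gets2^j\epsilon/(4H)$ and $\xi\gets\Delta/(4K)$.
>    - Let $x$ solve sign search with $R=8K$, $t_0=3K$, and $o(x)=\operatorname{sgn}\big(\mathfrak T^\delta(v+\xi x)-v-\xi x\big)$.
>    - Set $v\gets v+\xi x$.
> 3. Return a $\delta$-greedy pair at $v$.

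**Lemma 5.1.** *If a phase starts with $\|v-v^\star\|\le2\Delta$, then its oracle satisfies (2) for some $a\in\{-R,\dots,R\}^S$, and the phase ends with $\|v-v^\star\|\le\Delta$.*

We now describe our method for sign search. Fix an integer $k\ge4$ and put
$$\alpha=\frac1{\lceil e^{2k}\rceil},\qquad\lambda=\frac\alpha k,\qquad b=\frac{8k}\lambda,\qquad c=\frac{16(k-3)}\lambda .$$
Both $b$ and $c$ are positive integers.

**Beliefs.** A *guess* is a pair $(s,u)\in\mathcal S\times\{-R,\dots,R\}$. It is *true* if $u=a_s$. Its distance from $y\in\mathbb R^S$ is $d_y(s,u)=|u-y_s|$. A *belief* $(p,t,w)$ consists of a distribution $p$ on guesses, a threshold $t\ge t_0$, and a weight $w>0$. Its loss and its raised threshold at $y$ are
$$C_{p,t}(y)=\max\Big\{\sum_{s,u}q(s,u)\big(d_y(s,u)-t\big)\;:\;0\le q\le p,\ |q|\le\alpha\Big\},$$
$$\tau=\min\{\theta\ge t:\ p\{d_y>\theta\}\le\alpha\}.$$

**Updates.** A feedback vector $z\in\{-1,1\}^S$ at $y$ *refutes* the guess $(s,u)$ if $z_s(u-y_s)\le0$. List the guesses with $d_y>t$, together with the refuted guesses with $d_y=t$. Order them by decreasing distance, with refuted guesses first among ties.

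The *tail* $q\le p$ consists of the first $\alpha$ units of $p$-mass in this list, or all the listed mass if there is less. The last guess may be taken fractionally. Let $q^{\rm ref}$ be the restriction of $q$ to refuted guesses, and put
$$f=|q^{\rm ref}|/\alpha,\qquad g=|q-q^{\rm ref}|/\alpha .$$
The belief has two *offspring*:
$$\left(\frac{p-q^{\rm ref}}{1-\alpha f},\ t,\ \frac{16}{17}\Big(1+\frac{g-f}2\Big)w\right)\qquad\text{and}\qquad\left(\frac{p+q}{1+|q|},\ t,\ \frac w{17}\right).\tag{3}$$
The first trusts the feedback and discards the refuted part of the tail. The second assumes that the tail was underestimated and doubles it. The algorithm cannot tell which is right, so it keeps both.

> **Algorithm 2: Search$(n,\mathcal V,\mathcal E)$**
>
> **Input:** integer budget $n$, multiset $\mathcal V$ of points called *votes*, list $\mathcal E$ of beliefs
>
> 1. If $n\le0$, return the coordinatewise median of $\mathcal V$.
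> 2. Let $y$ be the lexicographically least minimizer of $\sum_{(p,t,w)\in\mathcal E}w\,C_{p,t}(y)$ over $[-R,R]^S$.
> 3. Form $\mathcal E^{\rm in}$ by replacing each $(p,t,w)\in\mathcal E$ with $(p,\tau,w)$.
> 4. Set $x\gets\text{Search}(n-c,\ \mathcal V\text{ plus }b\text{ copies of }y,\ \mathcal E^{\rm in})$.
> 5. Query $o(x)$. Set $z_s=\operatorname{sgn}(x_s-y_s)$ if $x_s\ne y_s$, and $z_s=o_s(x)$ otherwise.
> 6. Form $\mathcal E'$ by replacing each belief in $\mathcal E$ with its two offspring.
> 7. Return $\text{Search}(n-1,\ \mathcal V\text{ plus one copy of }x,\ \mathcal E')$.

The initial call has no votes and the single belief $(\text{uniform},t_0,1)$. Its budget is an integer $n_0$ with
$$\frac{16}\lambda\ln\Psi_0<n_0\le\frac{16}\lambda\ln\Psi_0+2,\qquad\Psi_0:=S\,\big(S(2R+1)\big)^{1/k}.\tag{4}$$

**Theorem 5.2.** *For every fixed $\nu>0$ there is a $k$ for which Algorithm 2 solves sign search with $O(S^{2+\nu}R^\nu)$ queries and $(2SR)^{O(1)}$ bit operations.*

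Algorithm 1 uses this search for all horizons except very short and very long ones, where earlier methods already meet our bound. This gives the main result.

**Theorem 5.3.** *Fix $\nu\in(0,1)$. Consider an MG, or an s-rectangular RMDP with compact convex ambiguity sets, and let $\epsilon>0$ and $\delta\le\epsilon(1-\gamma)^2/8$. Then QBS deterministically returns an $\epsilon$-saddle point using $O(\min\{H,S^2H^\nu\}\,L)$ backups and*
$$O\Big(\min\{H,S^2H^\nu\}\,L\,T+(S+\log H)^{D}L\Big)$$
*operations. The degree $D$ and the hidden constants depend only on $\nu$.*

The backup tolerance agrees with that of RCPI as $\gamma\to1$. If $H\le S^C$ for a constant $C$, then choosing $\nu$ small makes the exponent of $S$ in the backup count arbitrarily close to $2$.

Theorem 5.2 rests on two lemmas. The first says that no feedback can increase the total weight.

**Lemma 5.4.** *In every call, all thresholds and all coordinates of proposals and votes are half-integers, and the weights sum to at most $1$.*

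The second relates the budget of a call to its accuracy. Let $\ell_s(\mathcal V,t)$ be the number of votes $y'\in\mathcal V$ with $|a_s-y'_s|>t$, minus the number of remaining votes. The *potential* of a belief $(p,t,w)$ is
$$\Psi=\sum_{s\in\mathcal S}\Psi_s,\qquad\Psi_s=w^{-\lambda}\,p(s,a_s)^{-1/k}\exp\big(\lambda\,\ell_s(\mathcal V,t)/8\big).$$
It is infinite if some true guess has probability zero. The potential is used only in the analysis.

**Lemma 5.5.** *If a call with budget $n$ receives a belief $(p,t,w)$ with $\Psi<e^{\lambda n/16}$, then its output is within $t$ of $a$.*

The exponent $2$ comes from two rates. A nested call divides the potential by about $\alpha^{-1/2}$, while each round of feedback lowers its logarithm by about $\alpha/k$. Up to powers of $k$, the recursion therefore branches $1/\alpha$ ways for each factor $\alpha^{-1/2}$ of potential.

## 6 Conclusion

For every polynomial horizon, MGs and RMDPs can be solved in polynomial time with nearly quadratically many backups per bit of accuracy. This improves the RCPI bound once $H$ is polynomially larger than $S^2$.

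Three questions remain open. The lower bound is linear in $S$ while the upper bound is quadratic. For superpolynomial horizons we do not improve on price search, and it is unclear whether $H^\nu$ can be replaced by $S^\nu\log H$. Finally, a practical version would need a much smaller list of beliefs.

## A Additional Material for Section 3

### A.1 Proof of Proposition 3.1

Let $\kappa=2\delta+2\gamma\|v-v^\star\|$. Greediness gives $\mathfrak T^{\pi,\hat\sigma}v\le\mathfrak T^{\hat\pi,\sigma}v+2\delta\mathbf 1$. Replacing $v$ by $v^\star$ gives
$$\mathfrak T^{\pi,\hat\sigma}v^\star\le\mathfrak T^{\hat\pi,\sigma}v^\star+\kappa\mathbf 1\qquad\text{for all }\pi,\sigma .$$
Taking $\sigma=\sigma^\star$ and using (1), we get $\mathfrak T^{\pi,\hat\sigma}v^\star\le v^\star+\kappa\mathbf 1$. Iterating $\mathfrak T^{\pi,\hat\sigma}$ yields $v^{\pi,\hat\sigma}\le v^\star+H\kappa\mathbf 1$. In the same way, $\pi=\pi^\star$ yields $v^{\hat\pi,\sigma}\ge v^\star-H\kappa\mathbf 1$.

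Hence $v^{\pi,\hat\sigma}\le v^{\hat\pi,\sigma}+2H\kappa\mathbf 1$ for all $\pi,\sigma$. The choices $\sigma=\hat\sigma$ and $\pi=\hat\pi$ give the two required inequalities. ∎

## B Additional Material for Section 4

### B.1 Proof of Theorem 4.1

Given $a\in[-1,1]^S$ with no zero entry, define a game as follows. In a state with $a_s>0$, the maximizer chooses to stay or leave, and the minimizer simultaneously names a state $j$. Staying pays $0$. Leaving pays $a_s-\gamma a_j$ and moves to $j$. If $a_s<0$, the two players exchange these choices. Then
$$\mathfrak T^\star_sv=\begin{cases}\max\{\gamma v_s,\ a_s+\gamma\min_j(v_j-a_j)\},&a_s>0,\\ \min\{\gamma v_s,\ a_s+\gamma\max_j(v_j-a_j)\},&a_s<0,\end{cases}$$
so $v^\star=a$.

We assign the entries of $a$ during the run. At the $i$-th query $v$, pick distinct unassigned states $s'$ and $s''$ that minimize and maximize $v$ among the unassigned states. Set $a_{s'}=\gamma^{i-1}$ and $a_{s''}=-\gamma^{i-1}$.

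Every state $s$ assigned later will have $|a_s|\le\gamma^i$. Therefore both $\min_j(v_j-a_j)$ and $\max_j(v_j-a_j)$ are attained at states already assigned. For a later state $s$ we also have
$$a_s+\gamma\min_j(v_j-a_j)\le\gamma^i+\gamma(v_s-\gamma^{i-1})=\gamma v_s,$$
and symmetrically $a_s+\gamma\max_j(v_j-a_j)\ge\gamma v_s$. So $\mathfrak T^\star_sv=\gamma v_s$, and the whole answer is independent of later assignments.

After $n<S/2$ queries, some state is unassigned. Give each such state the value $-\gamma^n\operatorname{sgn}\hat v_s$. Then $\|\hat v-a\|\ge\gamma^n$. ∎

## C Additional Material for Section 5

### C.1 Proof of Lemma 5.1

Obtain $a$ by rounding each entry of $(v^\star-v)/\xi$ to a nearest integer. Then $\|a\|\le8K$.

Suppose that $|a_s-x_s|=\|a-x\|=M\ge3K$. Put $u=v+\xi x$ and $h=\operatorname{sgn}(a_s-x_s)$. By contraction,
$$\begin{aligned}h(\mathfrak T^\delta_su-u_s)&\ge h(v^\star_s-u_s)-\gamma\|u-v^\star\|-\delta\\&\ge\xi(M-\tfrac12)-\gamma\xi(M+\tfrac12)-\delta\\&>\xi M/H-\xi-\delta .\end{aligned}$$
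The last expression is nonnegative because $\xi M\ge3\Delta/4$, $\xi\le\Delta/(4H)$, and $\delta\le\Delta/(2H)$. This proves (2).

Finally, $\|x-a\|\le3K$ implies $\|v+\xi x-v^\star\|\le\xi(3K+\frac12)\le\Delta$. ∎

### C.2 Proof of Lemma 5.4

We use induction along the execution. The claims hold for the input of the initial call.

*Half-integrality.* Cut $[-R,R]^S$ by the hyperplanes $y_s\in\frac12\mathbb Z$ and $y_s\pm y_{s'}\in\mathbb Z$ for $s\ne s'$. Inside a cell, every distance is affine, and the order of the distances and thresholds is fixed. The objective in Line 2 is therefore affine on each closed cell. Its lexicographically least minimizer is thus a vertex of a cell.

Suppose that some coordinate of this vertex is not a half-integer. Move the coordinates with fractional part in $(0,\frac12)$ up, and those with fractional part in $(\frac12,1)$ down, at equal speed. This nonzero direction lies in every cutting hyperplane through the point, which is impossible at a vertex. So $y$ is half-integral.

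Each $\tau$ equals $t$ or some distance $d_y$, and medians preserve half-integrality. The first claim follows.

*Weights.* Clipping a point to the cube increases no distance, so $y$ minimizes the objective over all of $\mathbb R^S$. Moving from $y$ to $y+z/8$ adds $1/8$ to the distance of every refuted guess and subtracts $1/8$ from every other distance.

By half-integrality, the list that defines $q$ contains exactly the guesses with $d_{y+z/8}>t$, in decreasing order of that distance. Hence $q$ attains the maximum defining $C_{p,t}$ both at $y$ and at $y+z/8$. This gives
$$C_{p,t}(y+z/8)-C_{p,t}(y)=\alpha(f-g)/8 .$$
Minimality of $y$ now implies $\sum_{\mathcal E}w(g-f)\le0$. By (3), the total weight of $\mathcal E'$ is
$$\sum_{\mathcal E}w+\frac8{17}\sum_{\mathcal E}w(g-f)\le\sum_{\mathcal E}w .$$
The list $\mathcal E^{\rm in}$ has the same weights as $\mathcal E$. ∎

### C.3 Proof of Lemma 5.5

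We use induction on $n$.

Suppose that $n\le0$. Then $\Psi_s<1$ for every $s$. Since $w\le1$ and $p(s,a_s)\le1$, we get $\ell_s(\mathcal V,t)<0$. So in each coordinate a strict majority of the votes lies in $[a_s-t,a_s+t]$, and the median lies there too.

Now let $n\ge1$. The tail of the given belief has three properties:

- **(a)** $q=p$ on $\{d_y>\tau\}$.
- **(b)** $q=0$ on $\{d_y<\tau\}$.
- **(c)** If $\tau>t$, then $f+g=1$.

Property (a) holds because these guesses come first in the list and have mass at most $\alpha$. If $\tau=t$, then (b) is immediate. If $\tau>t$, minimality of $\tau$ gives $p\{d_y\ge\tau\}>\alpha$, which proves (b) and (c).

We show that one of the two offspring has potential $\Psi'\le e^{-\lambda/16}\Psi$ in the call in Line 7. That offspring has threshold $t$, so the induction hypothesis then finishes the proof. Note that the new vote $x$ multiplies each term by at most $e^{\lambda/8}$. Let
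$$\mathcal F=\{s:|a_s-y_s|>\tau\}.$$

*Case 1: $\sum_{s\in\mathcal F}\Psi_s>9\alpha\Psi$.* Take the second offspring in (3). It multiplies the probability of every true guess by at least $1/(1+\alpha)$. By (a), the factor is at least $2/(1+\alpha)$ for $s\in\mathcal F$. Therefore
$$\frac{\Psi'}\Psi\le17^\lambda\,e^{\lambda/8}\,(1+\alpha)^{1/k}\Big(1-9\alpha\big(1-2^{-1/k}\big)\Big).$$
We have $\ln17<3$, $(1+\alpha)^{1/k}\le e^\lambda$, and $1-2^{-1/k}\ge1/(2k)$. Hence
$$\ln(\Psi'/\Psi)\le\lambda\big(3+\tfrac18+1-\tfrac92\big)<-\lambda/16 .$$
This case needs no guarantee on the nested call.

*Case 2: $\sum_{s\in\mathcal F}\Psi_s\le9\alpha\Psi$.* Consider first the belief $(p,\tau,w)$ in the nested call of Line 4. Raising the threshold cannot increase any $\ell_s$. The $b$ copies of $y$ multiply the terms in $\mathcal F$ by $e^k$ and the other terms by $e^{-k}$. The potential in that call is thus at most
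$$(9\alpha e^k+e^{-k})\Psi\le10e^{-k}\Psi<e^{-(k-3)}\Psi<e^{\lambda(n-c)/16}.$$
By induction,
$$\|x-a\|\le\tau.\tag{5}$$

Next we show that no true guess in the tail is refuted. If $q(s,a_s)>0$, then $|a_s-y_s|\ge\tau$ by (b). With $h=\operatorname{sgn}(a_s-y_s)$, inequality (5) gives
$$h(x_s-y_s)=|a_s-y_s|-h(a_s-x_s)\ge0 .$$
If $x_s\ne y_s$, then $z_s=h$. If $x_s=y_s$, then $|a_s-x_s|=\|a-x\|=\tau\ge t_0$, and (2) gives $z_s=h$. In both situations the guess is not refuted.

Take the first offspring in (3). It divides the probability of every true guess by $1-\alpha f$. This multiplies each term of the potential by $(1-\alpha f)^{1/k}\le e^{-\lambda f}$.

For the weight, note that $f,g\ge0$ and $f+g\le1$. Concavity of the logarithm gives
$$\ln\Big(1+\frac{g-f}2\Big)\ge g\ln\tfrac32+f\ln\tfrac12\ge0.4g-0.7f .$$
Also $\ln(17/16)\le1/16$. Before the new vote is counted, the logarithm of the potential therefore changes by at most
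$$\lambda\big(-f+\tfrac1{16}-0.4g+0.7f\big)\le\lambda\big(\tfrac1{16}-0.3(f+g)\big).$$

If $\tau>t$, then $f+g=1$ by (c), and
$$\ln(\Psi'/\Psi)\le\lambda\big(\tfrac1{16}-0.3+\tfrac18\big)<-\lambda/16 .$$
If $\tau=t$, then (5) shows that the vote $x$ lowers every $\ell_s$ by one, and
$$\ln(\Psi'/\Psi)\le\lambda\big(\tfrac1{16}-\tfrac18\big)=-\lambda/16 .\qquad∎$$

### C.4 Proof of Theorem 5.2

*Correctness.* The initial belief has potential $\Psi_0$, and $\Psi_0<e^{\lambda n_0/16}$ by (4). By Lemma 5.5, the output is within $t_0$ of $a$.

*Queries.* Let $N(n)$ be one more than the number of queries in a call with budget $n$. Then $N(n)=1$ for $n\le0$, and $N(n)=N(n-c)+N(n-1)$ otherwise. The number $\rho=(2c)^{1/c}$ satisfies
$$\rho^{-c}+\rho^{-1}\le\frac1{2c}+e^{-1/c}\le1 .$$
Induction gives $N(n)\le\rho^{n+c}$ for all $n>-c$. By (4),
$$N(n_0)\le(2c)^2\,\Psi_0^{\omega_k},\qquad\omega_k:=\frac{\ln(2c)}{k-3}\le\frac{2k+\ln(64k^2)}{k-3}.$$
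The last expression tends to $2$ as $k\to\infty$. Choose $k$ with $\omega_k(1+1/k)\le2+\nu$ and $\omega_k/k\le\nu$. Then $N(n_0)=O(S^{2+\nu}R^\nu)$.

*Size of the data.* There are fewer than $2N(n_0)$ calls. For fixed $k$ we have $n_0=O(\log(2SR))$. Each call therefore holds at most $2^{n_0}=(2SR)^{O(1)}$ beliefs and at most $bn_0$ votes. Thresholds and vote coordinates are half-integers of magnitude at most $2R$.

If the entries of $p$ have a common denominator $m$, then those of $q$ have the common denominator $m/\alpha$. Each distribution in (3) then has a common denominator of at most $2m/\alpha$. So all probabilities have $O(\log(2SR))$ bits. Each weight is a product of at most $n_0$ rationals of that length.

*Time per call.* Linear programming duality gives
$$C_{p,t}(y)=\min_{\theta\ge t}\Big\{\alpha(\theta-t)+\sum_{s,u}p(s,u)\max\{0,\ u-y_s-\theta,\ y_s-u-\theta\}\Big\}.$$
Line 2 thus reduces to $S+1$ linear programs of polynomial size. The first finds the optimal value, and the others minimize the coordinates in turn. The remaining lines need only sorting and rational arithmetic. ∎

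### C.5 Proof of Theorem 5.3

*Correctness.* Initially $\|v-v^\star\|\le Hr_{\max}\le2^L\epsilon/(4H)$. By Lemma 5.1, the last phase ends with $\|v-v^\star\|\le\epsilon/(4H)$. Proposition 3.1 bounds the saddle-point error by
$$4H\delta+\gamma\epsilon\le\tfrac12(1-\gamma)\epsilon+\gamma\epsilon\le\epsilon .$$

Each query costs one backup. It remains to solve one sign search with $R=8\lceil H\rceil$ using $O(\min\{H,S^2H^\nu\})$ queries and other work polynomial in $S$ and $\log H$.

*Case 1: $H\le S^2H^\nu$.* Start at $x=0$ and repeat $x\gets x+o(x)/2$ for $2R$ steps. At every step, the errors $|a_s-x_s|$ are half-integers that differ from one another by integers. If $\|a-x\|\ge t_0$, then (2) shows that the step lowers this norm by $1/2$. Otherwise the norm is at most $t_0$ after the step. This solves sign search with $O(H)$ queries. The other work is $O(SH)$, which is polynomial in $S$ because $H\le S^{2/(1-\nu)}$.

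*Case 2: $H>S^2H^\nu$ and $H^\nu\le S^{59}$.* Apply Theorem 5.2 with $\nu/2$. Since $S\le H$, it uses $O(S^{2+\nu/2}H^{\nu/2})=O(S^2H^\nu)$ queries. Its time is polynomial in $S$ because $H\le S^{59/\nu}$.

*Case 3: $H>S^2H^\nu$ and $H^\nu>S^{59}$.* We use the following result of OpenAI (2026, Theorem 2 and Section 6), also proved by Lu, Xiao, and Fang (2026, Theorem 3 and its proof).

> Let integers $a_{s,h}\in[-R',R']$ be hidden, for $s\in\mathcal S$ and $h=\pm1$. Suppose that at each query $x$, every pair $(s,h)$ that maximizes $a_{s,h}-hx_s$ with a nonnegative value receives the answer $h$ in coordinate $s$. Then a deterministic algorithm finds $x$ with $hx_s\ge a_{s,h}$ for all $(s,h)$. It uses $O(S^{60}\log(SR'+1))$ queries and time polynomial in $S$ and $\log(R'+1)$.

Take $a_{s,h}=ha_s-t_0$ and $R'=2R$. The hypothesis is then (2), and the conclusion is $\|x-a\|\le t_0$. Since $S^{58}\le H^{58\nu/59}$ and $S\le H$, the number of queries is $O(S^2H^\nu)$.

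Summing over the $L$ phases and adding the final backup proves the theorem. ∎
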